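\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,bbm,a4wide}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{condT}{Condition $\mathbf{T}_N$}

\newcommand{\II}{{\mathbb I}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\R}{\mathcal R}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\av}{{\mathbf a}}
\newcommand{\cv}{{\mathbf c}}
\newcommand{\ev}{{\mathbf e}}
\newcommand{\pv}{{\mathbf p}}
\newcommand{\uv}{{\mathbf u}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\ind}{\mathbbm 1}
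\newcommand{\dub}{\mathbf R}
\newcommand{\LAB}{L_k^{(A,B)}}
\newcommand{\TN}{\mathbf{T}_N}
\newcommand{\ess}{\operatorname{ess}}
\numberwithin{equation}{section}

\title[Finite tests for avoidance of sure loss]{Finite tests for avoidance of sure loss:\\ the optimal exponent for standardized functions and semicopulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Klement et al.\ characterized the existence of a $k$-increasing function between $n$-variate standardized functions $A\le B$ by inequalities indexed by all finite unions of $k$-boxes, under a countability condition on the discontinuities of $A$ or $B$. We prove a quantitative version which does not need that condition. Let $2\le k\le n$. If the inequalities that involve at most $N$ nontrivial vertices hold, then some $k$-increasing standardized function respects both bounds up to a uniform error $O_n\bigl(N^{-(k-1)/(n-1)}(\log N)^{2n}\bigr)$. For all such $k$ and $n$ this rate is optimal up to a power of $\log N$, even if $A$ and $B$ are quasi-copulas. The exact characterizations of avoidance of sure loss and of coherence follow for arbitrary standardized functions.
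\end{abstract}

\maketitle

\section{Introduction and motivation}\label{se:intro}

Partial knowledge of a joint distribution is often recorded as a lower bound $A$ and an upper bound $B$ for its distribution function. The least one asks of such a model is that some distribution function fits between the bounds. In the theory of imprecise probability \cite{Wal91} this is called avoidance of sure loss, and the model is coherent if, in addition, neither bound can be tightened. Pelessoni, Vicig, Montes and Miranda \cite{PVMM16} developed both notions for bivariate probability boxes.

Avoidance of sure loss cannot be checked one rectangle at a time. Omladi\v{c} and Stopar \cite{OS20} found bounds that satisfy the rectangle inequalities of \cite{MMPV15} and enclose no copula, and further examples were recently given by Ko\v{s}ir, Perrone and Stopar \cite{KPS26}. A complete test for quasi-copulas is obtained by admitting arbitrary finite unions of boxes \cite{OS20,OS22}.

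The most general result of this kind known to us is due to Klement, Kokol Bukov\v{s}ek, Moj\v{s}kerc, Omladi\v{c}, Saminger-Platz and Stopar \cite[Theorem~3.1]{K24}. It concerns $k$-increasing functions of $n$ variables, a scale that runs from supermodular functions ($k=2$) to distribution functions ($k=n$), see \cite{AMD17}. These authors attach a number $\LAB(\dub)$ to each finite union $\dub$ of $k$-boxes. They prove that a $k$-increasing function lies between standardized functions $A\le B$ exactly when all these numbers are non-negative, provided that $A$ or $B$ satisfies their Condition~\textbf{S}: one countable set contains the discontinuities of all its one-dimensional sections. For semicopulas they do not need this condition \cite[Theorem~3.2]{K24}.

This criterion puts no limit on the size of $\dub$, and it gives no information if only unions of limited size have been inspected. We determine, up to logarithmic factors, what such an inspection proves. Let $2\le k\le n$. If $\LAB$ is non-negative on the unions with at most $N$ essential vertices (Definition~\ref{def:ess}), then the bounds can be met everywhere up to an error
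\[
K(\log N)^{2n}N^{-(k-1)/(n-1)},
\]
where $K$ depends only on $n$. No regularity of the standardized functions $A$ and $B$ is assumed. Conversely, we construct quasi-copulas showing that the exponent $(k-1)/(n-1)$ cannot be increased for any of these $k$ and $n$. In particular, no fixed $N$ gives an exact test. The limiting case $N=\infty$ is the theorem of Klement et al.\ with Condition~\textbf{S} removed. That case alone needs only linear programming duality and compactness, in the spirit of \cite[Chapter~3]{Wal91}. Our main contributions are the rate and the proof of its optimality.

The result is an approximate Helly theorem in the supremum norm. General theorems of this type hold in Euclidean spaces \cite{ABMT20} and in Banach spaces of non-trivial type \cite{Iva26}, which excludes our norm. From this literature we take the reduction of a Helly statement to the approximation of a convex combination by a short one. Short combinations are obtained by repeated halving, a method from discrepancy theory \cite{LSV86,DNTT18,RR22}, and the halves are chosen by Beck's dyadic argument for Tusn\'ady's problem \cite{Beck81}. The lower bound requires inconsistent bounds all of whose small parts are exactly consistent. For $k<n$ we obtain them by encoding a binary tree of averaging equations below a hyperplane.

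Section~\ref{se:prel} contains the definitions and the duality lemma, and Section~\ref{se:main} states the results. In Section~\ref{se:upper} we pass from local solutions to a global approximate one. The examples are built on finite grids in Section~\ref{se:lower} and carried to the unit cube in Section~\ref{se:cube}. Section~\ref{se:proofs} completes the proofs, and Section~\ref{se:coh} treats coherence.

\section{Notions and basic properties}\label{se:prel}

\subsection{On $k$-boxes, essential vertices, and grids}

Write $\II=[0,1]$, $[n]=\{1,\dots,n\}$ and $\1=(1,\dots,1)$, and let $\ev_i$ be the $i$th unit vector. Vectors are compared coordinatewise. We fix integers $2\le k\le n$ and put
\[
\alpha=\frac{k-1}{n-1}.
\]
The letters $K,K_0,c$ denote positive constants depending only on $n$.

We use the terminology of \cite{K24}. A \emph{$j$-box} is a product $R$ of $n$ closed intervals of which exactly $j$ are nondegenerate. The \emph{multiplicity} $m_R(\y)$ of a vertex $\y$ is $1$ or $-1$ according as $\y$ takes the lower endpoint in an even or odd number of the nondegenerate intervals. All other points have multiplicity $0$. The \emph{volume} of $R$ with respect to a function $C$ is $V_C(R)=\sum_\y m_R(\y)C(\y)$, and $C$ is \emph{$j$-increasing} if all $j$-boxes have non-negative volume. The set of finite formal unions $\dub=\bigsqcup_l R_l$ of $k$-boxes in $\II^n$, with overlaps and repetitions allowed, is denoted by $\R_k(\II^n)$, and $m_\dub=\sum_l m_{R_l}$.

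A function on $\II^n$ is \emph{grounded} if it vanishes at all points with a zero coordinate. Its $i$th \emph{marginal} is obtained by setting all other variables equal to $1$. A grounded $1$-increasing function is \emph{standardized} if its value at $\1$ is $1$, and it is a \emph{semicopula} if every marginal is the identity. A \emph{quasi-copula} is a semicopula that is $1$-Lipschitz in each variable. Let $\F_k$ be the set of $k$-increasing standardized functions. It is convex and, by Tychonoff's theorem, compact in the topology of pointwise convergence.

We call $(A,B)$ an \emph{admissible pair} if $A,B\colon\II^n\to\RR$ are grounded, $A(\1)=B(\1)=1$ and $A\le B$. Any standardized functions $A\le B$ form such a pair. As in \cite{K24}, put
\[
\LAB(\dub)=\sum_{\y\in\II^n}\max\{m_\dub(\y)A(\y),\,m_\dub(\y)B(\y)\}.
\]

\begin{definition}\label{def:ess}
Let $Z$ consist of $\1$ and the points of $\II^n$ with a zero coordinate. The set of \emph{essential vertices} of $\dub\in\R_k(\II^n)$ is
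\[
\ess\dub=\{\y\in\II^n\setminus Z\mid m_\dub(\y)\ne0\}.
\]
\end{definition}

All admissible pairs agree on $Z$. Thus $|\ess\dub|$ is the number of values of the bounds that one has to look up in order to compute $\LAB(\dub)$.

A \emph{grid} is a product of $n$ finite subsets of $\RR$, each with at least two elements. The notions of box, groundedness and marginal apply to grids, with the least and greatest elements of the factors in place of $0$ and $1$. If these elements are $0$ and $1$, the grid is a \emph{finite mesh}. A \emph{$j$-cell} is a $j$-box whose nondegenerate sides join consecutive elements. Since volume is additive, it suffices to check $j$-increasingness on $j$-cells. We need three standard facts, the first two of which hold both on $\II^n$ and on grids.

\begin{itemize}
\item[(F1)] A grounded $k$-increasing function is non-negative and $j$-increasing for all $j\le k$. Indeed, a $j$-box with a degenerate coordinate equal to $0$ has volume $0$, and otherwise stretching that coordinate down to $0$ gives a $(j+1)$-box of the same volume.
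\item[(F2)] If $G$ is $(j+1)$-increasing, then raising a degenerate coordinate of a $j$-box does not decrease its volume. In particular, a grounded $2$-increasing $G$ with marginals $G^{(i)}$ satisfies
\begin{equation}\label{eq:lip}
|G(\x)-G(\y)|\le\sum_{i=1}^n|G^{(i)}(x_i)-G^{(i)}(y_i)|.
\end{equation}
\item[(F3)] The piecewise multilinear interpolation of a $k$-increasing function on a finite mesh is $k$-increasing on $\II^n$. Indeed, the volume of a $k$-box inside an $n$-cell is a non-negative combination of the volumes of the $k$-faces of that cell. The interpolation also preserves groundedness and identity marginals.
\end{itemize}

\subsection{Tests supported on a given set}

\begin{lemma}\label{le:dual}
Let $(A,B)$ be an admissible pair and $Y\subseteq\II^n$. The following are equivalent:
\begin{itemize}
\item[\textup{(i)}] Some $C\in\F_k$ satisfies $A\le C\le B$ on $Y$.
\item[\textup{(ii)}] $\LAB(\dub)\ge0$ for all $\dub\in\R_k(\II^n)$ with $\ess\dub\subseteq Y$.
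\end{itemize}
\end{lemma}

\begin{proof}
If (i) holds and $\ess\dub\subseteq Y$, then $\LAB(\dub)\ge\sum_\y m_\dub(\y)C(\y)\ge0$, because $A=C=B$ on $Z$.

Suppose that (i) fails. By compactness of $\F_k$ it fails for a finite subset, so we may assume that $Y$ lies in a finite mesh $\D$. In $\RR^\D$ consider the cone $\Gamma$ of $k$-increasing functions and the nonempty polyhedron $\Pi$ of functions lying between $A$ and $B$ on $(Y\cup Z)\cap\D$. They are disjoint by (F1) and (F3). Disjoint polyhedra are strongly separated, so there is $m\in\RR^\D$ with
\[
\sup_{f\in\Pi}\langle m,f\rangle<\inf_{f\in\Gamma}\langle m,f\rangle=0.
\]
By Farkas' lemma, $m=\sum_R t_Rm_R$ with $t_R\ge0$, where $R$ runs over the $k$-boxes of $\D$. As the supremum is finite, $m$ vanishes outside $Y\cup Z$, and the supremum equals $\sum_\y\max\{m(\y)A(\y),m(\y)B(\y)\}$. This expression is continuous and positively homogeneous in $(t_R)$. The vectors $(t_R)\ge0$ for which $m$ vanishes outside $Y\cup Z$ form a rational polyhedral cone, in which rational points are dense. We may therefore take all $t_R$ to be integers. The union containing $t_R$ copies of each $R$ then violates (ii).
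\end{proof}

\section{Main theorems}\label{se:main}

For a positive integer $N$ we consider the following part of the criterion in \cite{K24}.

\begin{condT}
The inequality $\LAB(\dub)\ge0$ holds for every $\dub\in\R_k(\II^n)$ with at most $N$ essential vertices.
\end{condT}

By Lemma~\ref{le:dual}, this says that on any $N$ points the bounds are met by some member of $\F_k$, which may depend on the points.

\begin{theorem}\label{th:upper}
Let $2\le k\le n$ and $N\ge2$. Let $A,B\colon\II^n\to\II$ be standardized functions with $A\le B$ that satisfy Condition~$\TN$. Then there is a $k$-increasing standardized function $C$ such that
\[
A-\varepsilon\le C\le B+\varepsilon\quad\text{on }\II^n,\qquad\text{where}\quad\varepsilon=K(\log N)^{2n}N^{-\frac{k-1}{n-1}}
\]
and $K$ depends only on $n$. If $A$ and $B$ are semicopulas, then $C$ can be chosen to be a $k$-increasing quasi-copula.
\end{theorem}

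The exponent is optimal, even for Lipschitz bounds and even if $C$ is only required to be $2$-increasing.

\begin{theorem}\label{th:lower}
Let $2\le k\le n$ and $N\ge2$. There are $n$-variate quasi-copulas $A\le B$ that satisfy Condition~$\TN$ for this $k$, such that no $2$-increasing function $C$, and hence no $C\in\F_k$, satisfies $A-\varepsilon\le C\le B+\varepsilon$ on $\II^n$, where
\[
\varepsilon=\begin{cases}
(18N)^{-1}&\text{if }k=n,\\[0.5ex]
c\,(\log N)^{-k-1}N^{-\frac{k-1}{n-1}}&\text{if }k<n,
\end{cases}
\]
and $c>0$ depends only on $n$.
\end{theorem}

Suppose that the bounds remain inconsistent after being relaxed by $\varepsilon$. By the two theorems, the number of essential vertices needed to exhibit $\LAB(\dub)<0$ is, in the worst case, $\varepsilon^{-(n-1)/(k-1)}$ up to powers of $\log(1/\varepsilon)$ as $\varepsilon\to0$. This is $\varepsilon^{-1}$ for distribution functions in every fixed dimension, and $\varepsilon^{-(n-1)}$ for supermodular functions. In the limit we obtain \cite[Theorem~3.1]{K24} without Condition~\textbf{S}. (The case $k=1$ of that theorem is immediate, with $C=A$.)

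\begin{corollary}\label{co:exact}
For arbitrary standardized functions $A\le B$ on $\II^n$, a $k$-increasing function $C$ with $A\le C\le B$ exists if and only if $\LAB(\dub)\ge0$ for all $\dub\in\R_k(\II^n)$.
\end{corollary}

\section{Construction of $C$ from local solutions}\label{se:upper}

\subsection{Splitting a list of points evenly}

We use two known results.

\emph{Finner's inequality} \cite{Fin92}. Let $X_1,\dots,X_d$ be finite sets, and let $U$ run over a family of nonempty subsets of $[d]$ that covers each index exactly $r\ge1$ times. Then any functions $w_U\colon\prod_{i\in U}X_i\to[0,\infty)$ satisfy
\[
\sum_{x\in X_1\times\dots\times X_d}\ \prod_U w_U(x_U)^{1/r}\le\prod_U\Bigl(\sum w_U\Bigr)^{1/r}.
\]

\emph{The Beck--Fiala theorem} \cite{BF81}, in vector form. If finitely many vectors $\uv_b\in\RR^d$ satisfy $\|\uv_b\|_1\le t$, then there are signs $\xi_b\in\{-1,1\}$ with $\|\sum_b\xi_b\uv_b\|_\infty\le2t$.

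For $k<n$ the volumes of $n$-cells may be negative. The following auxiliary estimate controls their size.

\begin{lemma}\label{le:var}
If $C\in\F_k$ and $R_1,\dots,R_q$ are distinct $n$-cells of a finite mesh, then
\[
\sum_{l=1}^q|V_C(R_l)|\le2^{n-k}q^{1-\alpha}.
\]
\end{lemma}

\begin{proof}
Write the cells as $I\times I_n$ with $I=I_1\times\dots\times I_{n-1}$. For $U\subseteq[n-1]$ with $|U|=k-1$, let $w_U(I_U)$ be the volume of the $(k-1)$-box with sides $I_i$, $i\in U$, and all other coordinates equal to $1$. These numbers are non-negative by (F1), and for each $U$ they add up to $C(\1)=1$.

The volume $V_C(I\times I_n)$ is a signed sum of the volumes of the $2^{n-k}$ faces in the directions $U\cup\{n\}$, all of which are non-negative. Fix the endpoints in the other $n-k$ directions and sum these face volumes over $I_n$. The sum telescopes to the volume of a $(k-1)$-box with sides $I_i$, $i\in U$, which is at most $w_U(I_U)$ by (F2). Hence
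\[
\sum_{I_n}|V_C(I\times I_n)|\le2^{n-k}\min_U w_U(I_U).
\]
Put $p=1/\alpha\ge1$ and $r=\binom{n-2}{k-2}$. There are $\binom{n-1}{k-1}=pr$ sets $U$, and each index lies in $r$ of them. By Finner's inequality,
\[
\sum_I\sum_{I_n}|V_C(I\times I_n)|^p\le2^{(n-k)p}\sum_I\bigl(\min_Uw_U(I_U)\bigr)^p\le2^{(n-k)p}\sum_I\prod_Uw_U(I_U)^{1/r}\le2^{(n-k)p}.
\]
The claim follows from H\"older's inequality.
\end{proof}

\begin{lemma}\label{le:split}
Let $q=2^h$ with $h\ge1$, let $\y_1,\dots,\y_q\in\II^n$ be points, not necessarily distinct, and let $\sigma_1,\dots,\sigma_q\in\{-1,1\}$. There are signs $\chi_1,\dots,\chi_q$ with sum $0$ such that
\[
\Bigl|\sum_{a=1}^q\chi_a\sigma_aC(\y_a)\Bigr|\le d_h:=2^{n-k+2}(h+1)^{2n}2^{(1-\alpha)h}\qquad\text{for all }C\in\F_k.
\]
\end{lemma}

\begin{proof}
List the $i$th coordinates of the points as $t_{i,1}\le\dots\le t_{i,q}$ and put $t_{i,0}=0$. A \emph{dyadic box} is a product of $n$ intervals of the form $[l2^j,(l+1)2^j]\subseteq[0,q]$ with integers $l,j\ge0$. Its \emph{shape} is the list of its side lengths, so there are $\tau=(h+1)^n$ shapes. For a dyadic box $D=\prod_i[l_i,l_i']$, let $v_C(D)$ be the volume of $\prod_i[t_{i,l_i},t_{i,l_i'}]$ if this is an $n$-box, and $0$ otherwise. The $n$-boxes arising from the dyadic boxes of one shape are distinct cells of one finite mesh.

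Write $\y_a=(t_{1,l_1},\dots,t_{n,l_n})$ with $l_i\in[q]$. The binary expansion of $l_i$ splits $[0,l_i]$ into dyadic intervals of distinct lengths. Their products form a family $\mathcal Q_a$ containing at most one box of each shape. Since $C$ is grounded,
\[
C(\y_a)=\sum_{D\in\mathcal Q_a}v_C(D).
\]
The vectors $\uv_b=\sigma_{2b-1}\ind_{\mathcal Q_{2b-1}}-\sigma_{2b}\ind_{\mathcal Q_{2b}}$, $b\in[q/2]$, whose entries are indexed by the dyadic boxes, have $\ell^1$-norm at most $2\tau$. Choose signs $\xi_b$ by the Beck--Fiala theorem, and put $\chi_{2b-1}=\xi_b$ and $\chi_{2b}=-\xi_b$. These signs do not depend on $C$, and
\[
\Bigl|\sum_a\chi_a\sigma_aC(\y_a)\Bigr|\le4\tau\sum_{D\in\bigcup_a\mathcal Q_a}|v_C(D)|.
\]
The last sum contains at most $q$ boxes of each shape. By Lemma~\ref{le:var} it is at most $\tau2^{n-k}q^{1-\alpha}$.
\end{proof}

\subsection{From $N$ points to all points}

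For $N\ge2$ put $h_0=\lfloor\log_2N\rfloor$ and
\begin{equation}\label{eq:epsN}
\varepsilon_N=\sum_{h>h_0}2^{-h}d_h=2^{n-k+2}\sum_{h>h_0}(h+1)^{2n}2^{-\alpha h}\le K(\log N)^{2n}N^{-\alpha}.
\end{equation}

\begin{proposition}\label{pr:upper}
If an admissible pair $(A,B)$ satisfies Condition~$\TN$ with $N\ge2$, then $A-\varepsilon_N\le C\le B+\varepsilon_N$ for some $C\in\F_k$.
\end{proposition}

\begin{proof}
By a \emph{constraint} we mean one of the continuous affine functions $C\mapsto C(\y)-B(\y)$ and $C\mapsto A(\y)-C(\y)$ on $\F_k$, where $\y\in\II^n$. Let $\omega_h$ be the supremum of $2^{-h}\min_{\F_k}g$ over all sums $g$ of $2^h$ constraints, repetitions allowed. Since $2^{h_0}\le N$, Lemma~\ref{le:dual} gives $\omega_{h_0}\le0$.

Let $g$ be a sum of $2^h$ constraints, $h>h_0$. By Lemma~\ref{le:split} we can write $g=g_++g_-$, where $g_+$ and $g_-$ are sums of $2^{h-1}$ constraints and $|g_+-g_--\beta|\le d_h$ on $\F_k$. Here $\beta$ is a constant that collects the values of $A$ and $B$. Thus $2g_\pm\ge g\pm\beta-d_h$. Taking minima and adding the two inequalities gives
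\[
\min g\le\min g_++\min g_-+d_h.
\]
Hence $\omega_h\le\omega_{h-1}+2^{-h}d_h$, and so $\omega_h\le\varepsilon_N$ for all $h\ge h_0$.

Suppose that the assertion fails. By compactness there are constraints $f_1,\dots,f_r$ such that the compact convex set $\{(f_1(C),\dots,f_r(C))\mid C\in\F_k\}$ misses $(-\infty,\varepsilon_N]^r$. Separation yields a probability vector $(\pi_j)$ with $\min_{\F_k}\sum_j\pi_jf_j>\varepsilon_N$. By continuity we may assume that all $\pi_j$ are multiples of $2^{-h}$ for some $h\ge h_0$. This contradicts $\omega_h\le\varepsilon_N$.
\end{proof}

\section{Construction of obstructions and their properties}\label{se:lower}

In our examples a function is held fixed on a set $P$. It can then be raised at any $N$ points of a set $Y$, but not at all points of $Y$ together.

\begin{definition}\label{def:obs}
An \emph{$(N,\delta)$-obstruction of mass $W>0$} consists of a grid $\G$, nonempty sets $P,Y\subseteq\G$, and a grounded $k$-increasing function $G_0$ on $\G$ with greatest value $W$, subject to the following conditions.
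\begin{itemize}
\item[(O1)] For each $X\subseteq Y$ with $|X|\le N$ there is a grounded $k$-increasing function $G_X$ on $\G$ that has the same marginals as $G_0$, equals $G_0$ on $P$, and equals $G_0+1$ on $X$.
\item[(O2)] No $2$-increasing function $G\colon\G\to\RR$ satisfies both $|G-G_0|\le\delta$ on $P$ and $G-G_0\ge1-\delta$ on $Y$.
\end{itemize}
\end{definition}

Section~\ref{se:cube} will turn an obstruction into a pair with error $\delta/W$, so the aim is to keep the mass small. Below, the \emph{distribution function} of finitely many non-negative point masses assigns to $\x$ the total mass at the points $\le\x$. It is $j$-increasing for every $j$.

\subsection{A staircase for $k=n$}

\begin{proposition}\label{pr:stair}
For $k=n$ and every $N$ there is an $(N,\frac13)$-obstruction of mass $6N$.
\end{proposition}

\begin{proof}
First let $n=2$. Put $q=2N$, $\G=\{0,\dots,q+1\}^2$ and
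\[
\y_j=(j,q+1-j),\qquad\uv_j=(1,q+1-j),\qquad\pv_j=(j+1,q+1-j).
\]
Let $Y=\{\y_1,\dots,\y_q\}$ and $P=\{(1,1),\pv_1,\dots,\pv_{q-1}\}$. Given $z\in[-1,1]^q$ with $\sum_jz_j=0$, place for every $j\in[q]$ the mass $1-z_j$ at each of $(j+1,1)$ and $(1,q+2-j)$, and the mass $1+z_j$ at $(j+1,q+2-j)$. The total mass is $6N$. Since $\sum_jz_j=0$, the distribution function $G_z$ satisfies
\[
G_z(\x)-G_0(\x)=\sum_{j=1}^qz_j\ind\{(1,1)\le\x\le\y_j\}.
\]
This difference equals $z_j$ at $\y_j$. It vanishes on $P$ and at all points with a coordinate $q+1$. For (O1), choose $N$ entries of $z$ equal to $1$, among them those with $\y_j\in X$, and let the others be $-1$.

Suppose that $G$ violates (O2), and put $\eta=G-G_0$. For $j\in[q-1]$ the rectangle $[1,j+1]\times[q-j,q+1-j]$ has $G_0$-volume $0$, and therefore
\[
\eta(\uv_j)+\eta(\y_{j+1})\le\eta(\uv_{j+1})+\eta(\pv_j).
\]
Add these inequalities and use $\uv_1=\y_1$ and $\uv_q=(1,1)$. The result is $\sum_Y\eta\le\sum_P\eta$, whence $2q/3\le q/3$, a contradiction.

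For $n>2$ use the grid $\G\times\{0,1\}^{n-2}$, multiply each $G_z$ by $x_3\cdots x_n$, and place $P$ and $Y$ in the plane $x_3=\dots=x_n=1$.
\end{proof}

\subsection{A tree of equations for $k<n$}

For the rest of this section let $k<n$, so that $n\ge3$, and let $N\ge2$. We shall encode a system of linear equations by point masses in the half-space $s(\x)\le0$, where $s(\x)=x_1+\dots+x_n$. There will be more than $N$ masses, but only $O(\log N)$ of them will lie below any one point of the half-space. Beyond the half-space we can then replace their distribution function by a $k$-increasing function of much smaller size.

Let $J$ be the least integer such that $\ell=(n-1)J$ satisfies $2^\ell\ge2N$. Then $2^\ell\le2^nN$. Bisect the cube $[0,2^J]^{n-1}$ repeatedly, using the coordinate directions in cyclic order, until unit cubes are reached. The boxes obtained form a binary tree of depth $\ell$, whose root we denote by $o$. For a node $v$ of depth $t$, let $r_v=2^{J-\lfloor t/(n-1)\rfloor}\ge1$ be its longest side. Let $\cv_v\in\ZZ^n$ be its lower corner, completed by an $n$th coordinate so that $s(\cv_v)=0$. Distinct nodes $v,v'$ of equal depth satisfy $\|\cv_v-\cv_{v'}\|_\infty\ge r_v/2$.

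The set $\W$ of \emph{variables} consists of all nodes $v$ and a copy $\bar v$ of each node $v\ne o$. A copy inherits the depth, $r_v$ and $\cv_v$ from its node. The \emph{clauses} are the set $\{o\}$, attached to $o$, and the sets
\begin{equation}\label{eq:clauses}
\{u,v,\bar v\},\qquad\{u,v',\bar v'\},\qquad\{\bar v,\bar v'\},
\end{equation}
attached to each node $u$ with children $v,v'$. Every variable occurs in a clause. If $w$ occurs in a clause attached to $u$, then
\begin{equation}\label{eq:near}
r_u/2\le r_w\le r_u\qquad\text{and}\qquad\|\cv_w-\cv_u\|_\infty\le r_u/2.
\end{equation}
Call $z\in[-1,1]^\W$ \emph{balanced} if $\sum_{w\in E}z_w=0$ for every clause $E$.

\begin{lemma}\label{le:tree}
\textup{(i)} For any set of at most $N$ leaves there is a balanced $z$ that equals $1$ at these leaves.

\textup{(ii)} If $\zeta\in\RR^\W$ satisfies $|\sum_{w\in E}\zeta_w|\le5\delta$ for every clause $E$, then the mean of $\zeta$ over the leaves is at most $(8\ell+5)\delta$.
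\end{lemma}

\begin{proof}
(i) Assign $1$ to half of the leaves, including the given ones, and $-1$ to the rest. Going towards the root, put $z_u=-(z_v+z_{v'})/2$ and $z_{\bar v}=-z_{\bar v'}=(z_{v'}-z_v)/2$. All values lie in $[-1,1]$, and the sums over the clauses \eqref{eq:clauses} vanish. Up to sign, $z_o$ is the mean over the leaves, which is $0$.

(ii) Adding the sums over the first two clauses in \eqref{eq:clauses} and subtracting the third gives $|2\zeta_u+\zeta_v+\zeta_{v'}|\le15\delta$. The means $\theta_t$ of $\zeta$ over the nodes of depth $t$ thus satisfy $|\theta_t+\theta_{t+1}|\le8\delta$, and $|\theta_0|\le5\delta$.
\end{proof}

\subsection{Placing the tree in the integer lattice}

Each variable $w$ receives a \emph{direction} $i(w)\in\{1,2,3\}$. Put $i(o)=1$. If $u$ has children $v,v'$ and $\{i(u),j,j'\}=\{1,2,3\}$, put $i(v)=i(\bar v')=j$ and $i(v')=i(\bar v)=j'$. The variables of each clause then have distinct directions.

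Each variable also receives a label. Define its \emph{shadow} by
\[
\Sigma_w=\{\x\in\RR^n\mid\x\ge\cv_w-13r_w\1,\ s(\x)\le0\}.
\]
In the maximum norm, $\Sigma_w$ lies within distance $13nr_w$ of $\cv_w$. Suppose that $w'$ has depth at most that of $w$ and that $\Sigma_{w'}$ meets $\Sigma_w$. Then $\|\cv_{w'}-\cv_w\|_\infty\le26nr_{w'}$. By the separation of the corners, there are at most $K_0$ such variables $w'$ of each depth, for an integer $K_0$ depending only on $n$. Put
\[
\Lambda=K_0(\ell+1)\qquad\text{and}\qquad M=2\Lambda+2.
\]
Proceeding greedily in order of increasing depth, choose \emph{labels} $\lambda(w)\in[\Lambda]$ such that distinct variables with intersecting shadows have distinct labels.

For a variable $w$, and for a clause $E$ attached to $u$, define $\av^w,\y^E\in\ZZ^n$ by
\begin{align*}
a^w_j&=\begin{cases}M(c_{w,j}-4r_w)+2\lambda(w)&\text{if }j=i(w),\\ M(c_{w,j}-13r_w)&\text{otherwise},\end{cases}\\
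y^E_j&=\begin{cases}a^w_j&\text{if }j=i(w)\text{ for some }w\in E,\\ M(c_{u,j}-r_u)&\text{otherwise}.\end{cases}
\end{align*}
From \eqref{eq:near} and $0<2\lambda(w)<M\le Mr_w$ we get
\[
M(\cv_u-5r_u\1)\le\y^E\le M(\cv_u-r_u\1),
\]
and $a^w_j\le M(c_{u,j}-6r_u)$ for $w\in E$ and $j\ne i(w)$. Consequently, for $w\in E$,
\begin{equation}\label{eq:below}
a^w_j\le y^E_j-1\quad(j\ne i(w)),\qquad s(\av^w)\le s(\y^E)\le-nM.
\end{equation}

For $z\in[-1,1]^\W$ let $F_z\colon\ZZ^n\to\RR$ be the distribution function of the masses $1+z_w$ at $\av^w$ and $1-z_w$ at $\av^w+\ev_{i(w)}$, where $w\in\W$. We call these two points the \emph{atoms} of $w$. Then
\begin{equation}\label{eq:sheets}
F_z-F_0=\sum_{w\in\W}z_w\ind_{H_w},\qquad\text{where}\quad H_w=\{\x\in\ZZ^n\mid\x\ge\av^w,\ x_{i(w)}=a^w_{i(w)}\}.
\end{equation}
Writing $\ev_E=\sum_{w\in E}\ev_{i(w)}$, put
\[
P=\{\av^w\pm\ev_{i(w)}\mid w\in\W\}\cup\{\y^E,\ \y^E\pm\ev_E\mid E\text{ a clause}\},\qquad Y=\{\av^v\mid v\text{ a leaf}\}.
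\]
By \eqref{eq:below}, $s<0$ on $P\cup Y$.

\begin{lemma}\label{le:geom}
Let $z\in[-1,1]^\W$, $w\in\W$, $i=i(w)$ and $\x\in\ZZ^n$.
\begin{itemize}
\item[\textup{(i)}] If $s(\x)\le0$, then $0\le F_z(\x)\le2\Lambda$.
\item[\textup{(ii)}] If $\x\in H_w$ and $s(\x)<0$, then $F_0(\x)-F_0(\x-\ev_i)=F_0(\x+\ev_i)-F_0(\x)=1$.
\item[\textup{(iii)}] We have $F_z(\av^w)=F_0(\av^w)+z_w$. If $z$ is balanced, then $F_z=F_0$ on $P$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $s(\x)\le0$. If a variable has an atom $\le\x$, then its shadow contains $\x/M$. All such variables therefore have distinct labels. There are at most $\Lambda$ of them, which proves (i).

Modulo $M$, the atoms of a variable $w'$ have $i(w')$th coordinates $2\lambda(w')$ and $2\lambda(w')+1$, both in $\{2,\dots,M-1\}$, and their other coordinates are $0$. Together with the distinctness of the labels, this gives:
\begin{itemize}
\item[$(*)$] If $\av^w\le\x$ and $s(\x)\le0$, then no atom $\le\x$ of a variable other than $w$ has $i$th coordinate $a^w_i$ or $a^w_i+1$.
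\end{itemize}
The two differences in (ii) are the masses of the atoms $\le\x+\ev_i$ with $i$th coordinate $a_i^w$ and $a_i^w+1$, respectively. So (ii) follows from $(*)$ applied to $\x+\ev_i$.

A point of $H_{w'}$ has an even nonzero residue modulo $M$ in coordinate $i(w')$. All residues of $\av^w\pm\ev_{i(w)}$ and $\y^E\pm\ev_E$ are odd or zero, so these points lie in no $H_{w'}$. The point $\av^w$ has a nonzero residue only in direction $i(w)$, and $\y^E$ only in the directions of the variables of $E$. By $(*)$ and \eqref{eq:below}, it follows that $\av^w\in H_{w'}$ exactly when $w'=w$, and $\y^E\in H_{w'}$ exactly when $w'\in E$. Now (iii) follows from \eqref{eq:sheets}.
\end{proof}

\subsection{Continuation beyond the hyperplane}

With the convention $\binom ab=0$ for integers $a<b$, define
\[
\psi(t)=\sum_{l=-1}^{k-2}\binom{t+l}{k-1}\quad(t\in\ZZ),\qquad G_z(\x)=F_z(\x)\ind\{s(\x)\le0\}+2^{k+1}\Lambda\,\psi(s(\x)).
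\]
Since $\psi(t)=0$ for $t\le0$, we have $G_z=F_z$ where $s\le0$. Where $s>0$, the function $G_z$ does not depend on $z$.

\begin{lemma}\label{le:trunc}
For $z\in[-1,1]^\W$, the function $G_z$ is non-negative and $j$-increasing on $\ZZ^n$ for all $j\in[k]$.
\end{lemma}

\begin{proof}
Non-negativity is clear. By Pascal's rule, the forward differences of $\psi$ are
\[
\Delta^j\psi(t)=\sum_{l=-1}^{k-2}\binom{t+l}{k-1-j}\quad(j<k),\qquad\Delta^k\psi(t)=\ind\{1-k\le t\le0\}.
\]
Hence, for $j\in[k]$, we have $\Delta^j\psi\ge0$ everywhere and $\Delta^j\psi(t)\ge1$ for $1-j\le t\le0$.

Consider a $j$-cell whose lowest vertex has coordinate sum $t$. The second summand of $G_z$ contributes $2^{k+1}\Lambda\Delta^j\psi(t)\ge0$ to its volume. The first summand contributes a non-negative amount if $t\le-j$, and nothing if $t\ge1$. In the remaining case it contributes at least $-2^{j+1}\Lambda$ by Lemma~\ref{le:geom}(i), while the second contributes at least $2^{k+1}\Lambda$.
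\end{proof}

\begin{proposition}\label{pr:tree}
For $2\le k<n$ and $N\ge2$ there is an $(N,\delta)$-obstruction of mass $W$ with $\delta/W\ge c(\log N)^{-k-1}N^{-\alpha}$.
\end{proposition}

\begin{proof}
Put $b=(n+13)M2^J$. The cube $[-b,b]^n$ contains $P$ and all points $\av^w$. Restrict $G_z$ to this cube and extend it by zero to the grid $\G=\{-b-1,\dots,b\}^n$. The extension, still denoted by $G_z$, is grounded. A $k$-cell touching one of the added layers has either volume $0$ or the volume of a $j$-cell of the cube with $0\le j<k$, where the volume of a $0$-cell is a value of $G_z$. By Lemma~\ref{le:trunc}, $G_z$ is $k$-increasing on $\G$. Since $\Lambda$ and $M$ are $O_n(\ell)$, its greatest value satisfies
\begin{equation}\label{eq:mass}
W=2^{k+1}\Lambda\psi(nb)\le K\ell^k2^{J(k-1)}=K\ell^k2^{\alpha\ell}.
\end{equation}
A point of the cube with $n-1$ coordinates equal to $b$ has $s\ge(n-2)b>0$. Thus the marginals of $G_z$ do not depend on $z$, and (O1) follows from Lemmas~\ref{le:tree}(i) and~\ref{le:geom}(iii).

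Put $\delta=1/(8\ell+8)$. To prove (O2), let $G$ be $2$-increasing on $\G$ and suppose that $\eta=G-G_0$ satisfies $|\eta|\le\delta$ on $P$. Put $\zeta_w=\eta(\av^w)$. Let $\x\in H_w\cap\G$ with $s(\x)<0$, and let $i=i(w)$. By (F2), the backward and forward increments of $G$ in direction $i$ at $\x$ are at least the corresponding increments at $\av^w$. For $G_0$ all four increments equal $1$, by Lemma~\ref{le:geom}(ii). Since $\av^w\pm\ev_i\in P$, we obtain
\begin{equation}\label{eq:steps}
\eta(\x)-\eta(\x-\ev_i)\ge\zeta_w-\delta,\qquad\eta(\x+\ev_i)-\eta(\x)\ge-\zeta_w-\delta.
\end{equation}

Fix a clause $E$. Walk from $\y^E-\ev_E$ to $\y^E$, making one unit step in direction $i(w)$ for each $w\in E$, and then in the same way from $\y^E$ to $\y^E+\ev_E$. By \eqref{eq:below}, both walks stay in the region $s<0$. Moreover, the step belonging to $w$ ends in $H_w$ in the first walk and starts in $H_w$ in the second. Sum the first inequality of \eqref{eq:steps} along the first walk and the second along the second. The endpoints of the walks lie in $P$ and $|E|\le3$, so
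\[
2\delta\ge\sum_{w\in E}\zeta_w-3\delta\qquad\text{and}\qquad2\delta\ge-\sum_{w\in E}\zeta_w-3\delta.
\]
By Lemma~\ref{le:tree}(ii), some leaf $v$ has $\eta(\av^v)\le(8\ell+5)\delta<1-\delta$. This proves (O2). The estimate for $\delta/W$ follows from \eqref{eq:mass} and $2^\ell\le2^nN$.
\end{proof}

\section{From a finite grid to the unit cube}\label{se:cube}

The usual proof of Sklar's theorem gives the following discrete version.

\begin{lemma}\label{le:sklar}
Let $G$ be a grounded $k$-increasing function on a grid $\G$ with greatest value $W>0$, and put $\varphi(\x)=(G^{(1)}(x_1),\dots,G^{(n)}(x_n))/W$. Then $G=W\cdot(Q\circ\varphi)$ for some $k$-increasing quasi-copula $Q$.
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, $G/W$ factors through $\varphi$, whose image is a finite mesh. Every $k$-box of this mesh is the image of a $k$-box of $\G$. The induced function is therefore $k$-increasing, and it is grounded with identity marginals. Extend it by (F3). The extension is a quasi-copula by (F1) and \eqref{eq:lip}.
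\end{proof}

Condition~$\TN$ concerns arbitrary points of $\II^n$, not only those coming from the grid. The choice of $A$ in the next proof takes care of this.

\begin{proposition}\label{pr:transfer}
Given an $(N,\delta)$-obstruction of mass $W$, there are quasi-copulas $A\le B$ satisfying Condition~$\TN$ such that no $2$-increasing function $C$ satisfies $A-\delta/W\le C\le B+\delta/W$ on $\II^n$.
\end{proposition}

\begin{proof}
Let $X$ run over the subsets of $Y$ with at most $N$ elements. The functions $G_X$ in (O1) have the same marginals, so Lemma~\ref{le:sklar} gives $k$-increasing quasi-copulas $Q_X$ with $G_X=W\cdot(Q_X\circ\varphi)$ for a common map $\varphi$. Put
\[
A=\max_{\y\in Y}\ \min_{X\ni\y}Q_X\qquad\text{and}\qquad B=\max_XQ_X.
\]
Finite maxima and minima of quasi-copulas are quasi-copulas, and clearly $A\le B$.

Given at most $N$ points $\x_j\in\II^n$, choose for each of them a point $\y_j\in Y$ attaining the maximum in $A(\x_j)$, and let $X$ be the set of these $\y_j$. Then $A(\x_j)\le Q_X(\x_j)\le B(\x_j)$ for all $j$. So Condition~$\TN$ holds by Lemma~\ref{le:dual}.

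On $P$ we have $A\circ\varphi=B\circ\varphi=G_0/W$, and on $Y$ we have $A\circ\varphi\ge(G_0+1)/W$. If $C$ were as in the statement, then $G=W\cdot(C\circ\varphi)$ would be a $2$-increasing function on $\G$ contradicting (O2).
\end{proof}

\section{Proofs of the main theorems}\label{se:proofs}

\begin{proof}[Proof of Theorem~\textup{\ref{th:upper}}]
Proposition~\ref{pr:upper} provides $C\in\F_k$ with $A-\varepsilon_N\le C\le B+\varepsilon_N$, and \eqref{eq:epsN} gives the first assertion.

If $A$ and $B$ are semicopulas, then $|C^{(i)}(t)-t|\le\varepsilon_N$ for all $i$ and $t$. Apply Lemma~\ref{le:sklar} to the restriction of $C$ to a finite mesh $\D$. The resulting $k$-increasing quasi-copula $Q$ is $1$-Lipschitz in each variable, so $|Q-C|\le n\varepsilon_N$ on $\D$. The $k$-increasing quasi-copulas form a closed subset of $\F_k$. By compactness, one of them satisfies this estimate on all of $\II^n$. It lies between $A-(n+1)\varepsilon_N$ and $B+(n+1)\varepsilon_N$, and it remains to enlarge $K$.
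\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{th:lower}}]
Apply Proposition~\ref{pr:transfer} to the obstruction of Proposition~\ref{pr:stair} if $k=n$, and to that of Proposition~\ref{pr:tree} if $k<n$. Members of $\F_k$ are $2$-increasing by (F1).
\end{proof}

\begin{proof}[Proof of Corollary~\textup{\ref{co:exact}}]
A $k$-increasing function between $A$ and $B$ is grounded and equals $1$ at $\1$, so it belongs to $\F_k$ by (F1). The claim is therefore Lemma~\ref{le:dual} with $Y=\II^n$.
\end{proof}

\section{Coherence results}\label{se:coh}

Proposition~\ref{pr:upper} does not require monotone bounds, so we may apply it after changing a bound at a single point. In this section we also allow $N=\infty$, meaning that there is no restriction on $\dub$, and we put $\varepsilon_\infty=0$. For $\x\in\II^n\setminus Z$ define
\[
P_{\mathrm O}^N(\x)=\inf_{\substack{|\ess\dub|\le N\\ m_\dub(\x)<0}}\frac{\LAB(\dub)}{|m_\dub(\x)|},\qquad
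P_{\mathrm M}^N(\x)=\inf_{\substack{|\ess\dub|\le N\\ m_\dub(\x)>0}}\frac{\LAB(\dub)}{|m_\dub(\x)|},
\]
with $\inf\emptyset=\infty$. For $N=\infty$ the index sets are nonempty \cite[Lemma~2.3]{K24}, and we recover the functions $P_{\mathrm O,k}^{(A,B)}$ and $P_{\mathrm M,k}^{(A,B)}$ of that paper.

\begin{theorem}\label{th:coh}
Let $A\le B$ be standardized functions satisfying Condition~$\TN$, where $2\le N\le\infty$. For $\x\in\II^n\setminus Z$ put
\[
a_N=\max\{A(\x),B(\x)-P_{\mathrm M}^N(\x)\},\qquad b_N=\min\{B(\x),A(\x)+P_{\mathrm O}^N(\x)\}.
\]
\begin{itemize}
\item[\textup{(i)}] Every $C\in\F_k$ with $A\le C\le B$ satisfies $a_N\le C(\x)\le b_N$.
\item[\textup{(ii)}] There are $C_-,C_+\in\F_k$ lying between $A-\varepsilon_N$ and $B+\varepsilon_N$ such that $C_-(\x)\le a_N+\varepsilon_N$ and $C_+(\x)\ge b_N-\varepsilon_N$.
\end{itemize}
\end{theorem}

\begin{proof}
For $0\le t\le B(\x)-A(\x)$ put $A_t=A+t\ind_{\{\x\}}$. The pair $(A_t,B)$ is admissible, and
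\[
L_k^{(A_t,B)}(\dub)=\LAB(\dub)-t\max\{-m_\dub(\x),0\}.
\]
Hence it satisfies Condition~$\TN$ exactly when $t\le P_{\mathrm O}^N(\x)$. Taking $t=C(\x)-A(\x)$ and using Lemma~\ref{le:dual} gives $C(\x)\le b_N$. Taking $t=b_N-A(\x)$, we obtain $C_+$ from Proposition~\ref{pr:upper}, or from Lemma~\ref{le:dual} if $N=\infty$. The assertions about $a_N$ follow in the same way by lowering $B$ at $\x$.
\end{proof}

For $N=\infty$, the numbers $a_\infty$ and $b_\infty$ are thus the least and greatest values at $\x$ of the $k$-increasing functions between $A$ and $B$. So $B$ is the upper envelope of these functions if and only if $P_{\mathrm O}^\infty\ge B-A$ outside $Z$, and $A$ is their lower envelope if and only if $P_{\mathrm M}^\infty\ge B-A$ outside $Z$. These are the criteria of \cite[Theorems~8.1 and~8.3]{K24}, now without Condition~\textbf{S}.

\section*{Concluding remarks}

For fixed $2\le k\le n$, the largest error that can escape all tests with $N$ essential vertices is $N^{-(k-1)/(n-1)}$ up to powers of $\log N$. This holds for standardized functions, for semicopulas and for quasi-copulas alike, so the regularity of the bounds has no influence on the exponent. We have not determined the exact logarithmic factor. For bivariate copulas, for instance, our bounds are $1/(18N)$ and $K(\log N)^4/N$. Note also that $N$ counts the values of $A$ and $B$ entering a test. We have not estimated the number of boxes, counted with repetitions, that a violated test must contain.

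\end{document}
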